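# Spectral distortion of region-based effective resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective resistance (ER) between two points of a large point cloud says almost nothing about its shape. Bhattacharjee, Cloninger, Freund and Oslandsbotn, who view ER as an alternative to spectral methods, showed that the ER between two *regions* has a non-trivial limit.

We determine how much of the Laplacian these resistances capture. Suppose that two weighted graphs on $n$ vertices have the same ER between every pair of regions, up to a factor $1+\varepsilon$. We prove that the worst-case ratio of their Laplacian quadratic forms is
$$1+\Theta\big(\sqrt\varepsilon+\varepsilon\sqrt{\log n}+\varepsilon^2\log n\big).$$
Thus no fixed accuracy determines the Laplacian up to a constant factor. Accuracy of order $1/\sqrt{\log n}$ is necessary and sufficient. The logarithmic loss already occurs for a uniform distribution in the plane with the radial kernel. The upper bound also holds with the inverse spectral gap in place of $n$, and in that form it extends to metric spaces.

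## 1 Introduction

A point cloud is usually analyzed through a neighborhood graph and the energy $f^\top Lf$ of its Laplacian. Effective resistance gives another description of this graph. Between single points it degenerates as the sample grows [2], so Bhattacharjee et al. [1] measure it between regions. They show that this region-based ER has a non-trivial limit, which they approximate using samples and covers.

These resistances are only ever known approximately, so it matters what approximate values determine. We compare three ways in which two graphs on $n$ vertices can agree up to a factor $1+\varepsilon$.

- **Cuts.** Join the ends of a unit path by an edge of weight $\varepsilon$. Every cut changes by a factor of at most $1+\varepsilon$. The energy of a linear function changes by the factor $1+\varepsilon(n-1)$.

- **ER between points.** Split the unit complete graph into two halves. Use weight $\beta=2/(\varepsilon n)\le1$ between the halves and $2-\beta$ within them. Every resistance, originally $2/n$, stays the same or becomes $(2/n)(1+\varepsilon-2/n)$. The energy of the indicator of one half changes by the factor $\varepsilon n/2$.

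- **ER between regions.** This contains both previous notions, since a cut is the inverse resistance between a set and its complement. It detects both modifications above.

The natural strengthening of the non-triviality result in [1] is that regions remove the dependence on $n$ altogether.

**Problem 1.** *If all region-based resistances of two graphs agree up to a factor $1+\varepsilon$, how far apart can their energies be?*

We show that this strengthening is false, and we solve Problem 1 up to absolute constants. Our contributions are the following.

- We construct a planar distribution and a measure-preserving involution that changes every region-based ER by a factor of at most $1+\varepsilon$, but changes an energy by an arbitrarily large factor.
- We prove an upper bound for all weighted graphs that matches our examples for every $n$ and every $\varepsilon\le1$.
- We extend the upper bound to kernels on metric spaces.
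- We show that agreement of region-based ER can be destroyed by adding the same edges to both graphs.

Section 2 gives the definitions and the main theorem. Section 3 contains the examples and Section 4 the upper bounds. The longer proofs are in Appendices A–D.

### 1.1 Related work

ER between sets was studied by Song et al. [3] and extended to metric spaces in [1]. Spectral approximation is known to be stronger than approximation of cuts [4] and of resistances between points [5]. Hoskins et al. [6] study the recovery of a graph from noisy resistances between points.

The closest results on regions are those of Schild [7] and Miller et al. [8]. They show that resistances between sets determine one number, the spectral gap, up to a constant factor. We ask for the whole quadratic form. We know of no earlier example that separates approximation of all region-based ER from spectral approximation by an unbounded factor.

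Maz'ya [9] characterizes by capacities when an $L^q$ difference seminorm is bounded by $\|\nabla u\|_p$, for $q>p>1$. For $q=p$ his condition is insufficient, as the kernel $|x-y|^{-p-1}$ shows. Lemma A.1 is a dyadic form of that example. It controls only the *direct* weight between two sets, whereas ER also counts paths of long edges. Our construction has to prevent such paths from forming.

The level-set truncations in Lemma A.2 and (C.1) are standard [7, 9]. They yield an upper bound of order $\log n$ that does not improve as $\varepsilon\to0$. To obtain the dependence on $\varepsilon$, we borrow three further ideas: greedy choice of interpolation points [10], replacement of a measure by many small conductors [11], and the decompositions of real interpolation [12].

## 2 Resistor graphs

Throughout, $G$ and $H$ are connected graphs on the same finite set $V$, with non-negative weights $W^G$ and $W^H$, and $0<\varepsilon\le1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

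For a pair $e=\{x,y\}$ with a fixed orientation, let $\nabla f(e)=f(x)-f(y)$. We write
$$E_G(f,g)=\sum_e W^G_e\,\nabla f(e)\nabla g(e)=\langle L_Gf,g\rangle,\qquad E_G(f)=E_G(f,f),\qquad \mathrm{TV}_G(f)=\sum_eW^G_e|\nabla f(e)|.$$
Norms on $V$ are unweighted, and $\operatorname{osc}f=\max f-\min f$. The *spectral gap* $\lambda(G)\in(0,2]$ is the largest $\lambda$ such that $E_G(f)\ge\lambda\min_c\sum_xd_x(f(x)-c)^2$ for all $f$, where $d_x$ is the weighted degree. We use basic facts on electrical networks freely [13].

### 2.1 Effective resistance between regions

**Definition 2.1 (Region-based ER).** For disjoint non-empty $A,B\subset V$, let
$$\operatorname{cap}_G(A,B)=\min\{E_G(v): v=1\text{ on }A,\ v=0\text{ on }B\},\qquad R_G(A,B)=1/\operatorname{cap}_G(A,B).$$

The minimizer $v$ is the *voltage* of $(A,B)$. It takes values in $[0,1]$, is harmonic off $A\cup B$, and satisfies $\|L_Gv\|_1=2\operatorname{cap}_G(A,B)$. If $A$ or $B$ is empty, the capacity is zero and we take $v\equiv0$ or $v\equiv1$, as the constraints require.

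Now let $M$ be a compact metric space with a probability measure $\mu$ and a symmetric measurable kernel $k:M\times M\to[0,1]$. We put
$$E_k(u)=\tfrac12\iint k(x,y)(u(x)-u(y))^2\,d\mu(x)\,d\mu(y),\qquad d_k(x)=\int k(x,y)\,d\mu(y).$$
We define $R_k$ and $\lambda(k)$ as for graphs, where a region is a set of positive measure. The factor $\frac12$ makes the minimal energy equal to the total current, so $R_k$ is the limit object of [1].

### 2.2 Spectral distortion

**Definition 2.2.** Two graphs are *$\varepsilon$-close* if, for all disjoint non-empty $A$ and $B$,
$$(1+\varepsilon)^{-1}\le R_H(A,B)/R_G(A,B)\le1+\varepsilon.$$
Closeness of two kernels is defined in the same way. The *spectral distortion* $D(n,\varepsilon)$ is the supremum of $E_H(f)/E_G(f)$ over all $\varepsilon$-close graphs on at most $n$ vertices and all non-constant $f$.

The definition compares only resistances. Each graph has its own voltages, and these are not observed. Let
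$$\Phi(\varepsilon,t)=\sqrt\varepsilon+\varepsilon\sqrt t+\varepsilon^2t.$$

**Theorem 2.3 (Main theorem).** *For all $n\ge3$ and $0<\varepsilon\le1$,*
$$D(n,\varepsilon)-1\asymp\Phi(\varepsilon,\log n).$$

In particular, to determine all energies up to a factor $1+\eta\le2$, it is necessary and sufficient to know the resistances with accuracy of order $\min\{\eta^2,\eta/\sqrt{\log n}\}$.

**Remark 2.4.** We use only the definitions of [1]. The triangle inequality in [1, Theorem 5.1] does not hold as stated: on the unit path $1,2,3,4$ we have $R(\{1\},\{4\})=3$, while $R(\{1\},\{2,3\})=R(\{2,3\},\{4\})=1$.

## 3 Lower bounds

Both of our examples move weakly attached leaves.

### 3.1 One leaf

**Proposition 3.1.** $D(3,\varepsilon)\ge1+\sqrt\varepsilon$.

*Proof.* Join $x$ and $y$ by a unit edge. Attach a leaf $p$ with weight $\varepsilon$, to $x$ in $G$ and to $y$ in $H$. Up to exchanging $x$ and $y$, there are four pairs of regions.

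| $A,B$ | $\operatorname{cap}_G$ | $\operatorname{cap}_H$ |
|---|---|---|
| $\{x\},\{y\}$ | $1$ | $1$ |
| $\{p\},\{x\}$ | $\varepsilon$ | $\varepsilon/(1+\varepsilon)$ |
| $\{p\},\{x,y\}$ | $\varepsilon$ | $\varepsilon$ |
| $\{x\},\{y,p\}$ | $1+\varepsilon$ | $1$ |

So the graphs are $\varepsilon$-close. For $f(x)=0$, $f(y)=1$ and $f(p)=-1/\sqrt\varepsilon$, we have $E_G(f)=2$ and $E_H(f)=1+(1+\sqrt\varepsilon)^2$. ∎

### 3.2 Leaves at every scale

Fix $m\ge1$, and put $N=2^{m+1}$ and $\gamma=\varepsilon/8$. For each scale $0\le j<m$ and each multiple $a$ of $2^{j+2}$ in $[0,N)$, pair $a+2^j$ with $a+3\cdot2^j$. These pairs partition $X=\{1,\dots,N-1\}\setminus\{N/2\}$. Let $\sigma x$ be the partner of $x$, and set
$$\ell_x=|x-\sigma x|,\qquad w_x=\gamma^2/\ell_x.$$
Pairs of the same scale span disjoint intervals, and
$$\sum_{x\in X}\ell_x=Nm. \tag{3.1}$$

**Definition 3.2 (The comb).** Let $M\subset\mathbb R^2$ be the union of the following closed discs:

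- the *spine* discs $Q_i$, with center $(i,0)$ and radius $1/20$, for $0\le i\le N$;
- the *leaf* discs $P_x$, with center $(x,(-1)^x)$ and radius $\sqrt{w_x}/20$, for $x\in X$.

Let $\mu$ be uniform on $M$, and let $k$ be the radial kernel $k(z,z')=\mathbf 1(|z-z'|\le6/5)$. Let $T:M\to M$ fix the spine and translate each $P_x$ onto $P_{\sigma x}$.

The *comb trees* $G$ and $H$ consist of the unit path on $\{0,\dots,N\}$ and one leaf $p_x$ for each $x\in X$. This leaf is attached with weight $w_x$, to $x$ in $G$ and to $\sigma x$ in $H$.

The map $T$ is a measure-preserving involution. The trees have $2^{m+2}-1$ vertices.

**Intuition.** A leaf outside the source and the sink carries no current, so its position does not matter. If instead we ground all leaves with $\ell_x=\ell$, the voltage on the spine decays over a distance of order $\ell/\gamma$. Moving these leaves by $\ell$ then has a relative effect of order $\gamma$, and the decay hides all much coarser scales. A linear function does not decay, and it collects energy from all $m$ scales.

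**Theorem 3.3.** *Let $\tau=\varepsilon\sqrt m/8$. The comb has the following properties.*

1. *For all disjoint regions $A,B\subset M$, we have $(1+\varepsilon)^{-1}\le R_k(TA,TB)/R_k(A,B)\le1+\varepsilon$.*
2. *Some non-constant $f$ satisfies $E_k(f\circ T)=(1+\tau+\tau^2/2)\,E_k(f)$.*
3. *$\lambda(k)\gtrsim4^{-m}$.*

*Likewise, the comb trees are $\varepsilon$-close, some $f$ has $E_H(f)/E_G(f)=1+\tau+\tau^2/2$, and $\lambda(G)\gtrsim4^{-m}$.*

*Proof.* See Appendix A.2. ∎

The loss can also be seen in resistances alone. Write $G+H$ for the graph whose weights are $W^G+W^H$. Spectral approximation is preserved when the same graph is added to both sides, but closeness is not.

**Proposition 3.4.** *For the comb trees, $R_{G+G}(\{0\},\{N\})\ge\frac{\tau^2}{6}\,R_{G+H}(\{0\},\{N\})$.*

*Proof.* See Appendix A.3. ∎

## 4 Upper bounds

Write $\Delta(g,h)=E_G(g,h)-E_H(g,h)$. Our first step turns closeness, which compares two minimization problems, into a bilinear inequality.

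**Proposition 4.1.** *If $G$ and $H$ are $\varepsilon$-close, then for all $g,h:V\to\mathbb R$,*
$$|\Delta(g,h)|\lesssim\varepsilon\big(\|h\|_\infty\|L_Gg\|_1+\|g\|_\infty\|L_Hh\|_1\big).$$

*Proof.* See Appendix B. ∎

This step loses only a constant. If $g$ and $h$ are the voltages of $(A,B)$ in $G$ and $H$, the inequality reads $|\operatorname{cap}_G-\operatorname{cap}_H|\lesssim\varepsilon(\operatorname{cap}_G+\operatorname{cap}_H)$.

Next we split an arbitrary $f$ into pieces of geometrically decreasing amplitude, and apply a localized form of Proposition 4.1 to each piece. Up to smaller terms, the errors add in the sense of squares. This produces the term $\varepsilon\sqrt{\log n}$.

**Theorem 4.2.** *Let $G$ and $H$ be $\varepsilon$-close graphs on $n\ge2$ vertices, and let $\Lambda=\min\{n,4/\lambda(G)\}$. Then for all $f$,*
$$|E_H(f)-E_G(f)|\lesssim\Phi(\varepsilon,\log\Lambda)\,E_G(f).$$

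*Proof.* See Appendix C. ∎

The bound in terms of the gap passes to metric spaces.

**Corollary 4.3.** *Let $\mu$ be atomless and $\varepsilon<1$. Let $k$ and $k'$ be $\varepsilon$-close kernels with positive spectral gaps and with degrees bounded away from zero. Then for all $u\in L^2(\mu)$,*
$$|E_{k'}(u)-E_k(u)|\lesssim\Phi\big(\varepsilon,\log(4/\lambda(k))\big)\,E_k(u).$$

*Proof.* See Appendix D. ∎

Theorem 3.3, with $k'(z,z')=k(Tz,Tz')$, shows that both logarithmic terms in this bound are needed.

*Proof of Theorem 2.3.* The upper bound is Theorem 4.2. Proposition 3.1 gives the term $\sqrt\varepsilon$ of the lower bound, which suffices for $n<7$. For $n\ge7$, the comb trees with $m=\lfloor\log_2(n+1)\rfloor-2\asymp\log n$ give the other two terms. ∎

## A Proofs for the comb

### A.1 Two estimates on the path

Let $\Pi$ be the unit path on $\{0,\dots,N\}$.

**Lemma A.1.** *For disjoint $A,B\subset\{0,\dots,N\}$,*
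$$\sum_{x\in X:\ x\in B,\ \sigma x\in A}\frac1{\ell_x}\le2\operatorname{cap}_\Pi(A,B).$$

*Proof.* Call an interval a *gap* if it has one end in $A$, the other in $B$, and no interior point in $A\cup B$. Then $\operatorname{cap}_\Pi(A,B)$ is the sum of $1/|I|$ over all gaps $I$. Each pair in the sum is counted once and spans a gap. A given gap $I$ is spanned by at most one pair of each scale. The lengths of these pairs are distinct powers of two, each at least $|I|$, so they contribute at most $2/|I|$. ∎

**Lemma A.2.** *For $y:\{0,\dots,N\}\to[0,\infty)$ and $q>1$,*
$$\sum_{x\in X}\frac{(y_{\sigma x}^2-q^2y_x^2)_+}{\ell_x}\le\frac{4q^2}{q-1}E_\Pi(y).$$

*Proof.* We have $(y_{\sigma x}^2-q^2y_x^2)_+=\int_0^\infty2t\,\mathbf 1(y_{\sigma x}\ge t,\ y_x\le t/q)\,dt$. By Lemma A.1, the left side is at most
$$4\int_0^\infty t\operatorname{cap}_\Pi(\{y\ge t\},\{y\le t/q\})\,dt.$$
Let $I_i$ be the interval between $y_i$ and $y_{i+1}$. Truncating $y$ to $[t/q,t]$ and rescaling bounds the capacity by
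$$\frac{q^2}{(q-1)^2t^2}\sum_i\big|I_i\cap[t/q,t]\big|^2.$$
Finally,
$$\int_0^\infty\big|I_i\cap[t/q,t]\big|^2\,\frac{dt}t\le|I_i|\int_0^\infty\big|I_i\cap[t/q,t]\big|\,\frac{dt}t=|I_i|^2\log q\le(q-1)|I_i|^2.\qquad∎$$

### A.2 Proof of Theorem 3.3

Rescale $\mu$ so that $\mu(Q_i)=1$ and $\mu(P_x)=w_x$. This changes neither ratios of energies nor the spectral gap. Since $1+\frac1{10}<\frac65<\sqrt2-\frac1{10}$, the kernel equals one within each disc, between $Q_i$ and $Q_{i+1}$, and between $P_x$ and $Q_x$. It is zero elsewhere.

Let $\bar u_i$ be the mean of $u$ on $Q_i$. Then
$$E_k(u)=E_0(u)+\sum_{x\in X}\Big[\int_{P_x}(u-\bar u_x)^2d\mu+I_x(u)\Big],$$
$$E_k(u\circ T)=E_0(u)+\sum_{x\in X}\Big[\int_{P_x}(u-\bar u_{\sigma x})^2d\mu+I_x(u)\Big].$$
Here $I_x(u)=w_x\min_c\int_{P_x}(u-c)^2d\mu$ is the energy inside $P_x$. The term $E_0(u)$ depends only on the values of $u$ on the spine. It equals $E_\Pi(\bar u)$ plus the variances of $u$ on the discs $Q_i$, each with a coefficient of at least one. The same two formulas give $E_G$ and $E_H$ when each disc is replaced by an atom, so the argument below also covers the trees.

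*Part 1.* Let $u:M\to[0,1]$ equal $1$ on $A$ and $0$ on $B$. Let $v=u$ on the spine and on $A\cup B$, and let $v=\bar u_{\sigma x}$ on the rest of $P_x$. With $q=1+\varepsilon/3$,
$$\begin{aligned}\int_{P_x}(v-\bar u_{\sigma x})^2d\mu&=\mu(P_x\cap B)\,\bar u_{\sigma x}^2+\mu(P_x\cap A)(1-\bar u_{\sigma x})^2\\&\le q^2\int_{P_x}(u-\bar u_x)^2d\mu+w_x\big(\bar u_{\sigma x}^2-q^2\bar u_x^2\big)_++w_x\big((1-\bar u_{\sigma x})^2-q^2(1-\bar u_x)^2\big)_+.\end{aligned}$$
Also, $I_x(v)$ is at most $\gamma^2$ times the left side. We sum over $x$ and apply Lemma A.2 to $\bar u$ and to $1-\bar u$. This gives
$$E_k(v\circ T)\le\Big(1+(1+\gamma^2)\frac{8\gamma^2q^2}{q-1}\Big)E_0(u)+(1+\gamma^2)q^2\sum_x\int_{P_x}(u-\bar u_x)^2d\mu.$$
Since $\gamma^2=\varepsilon^2/64$ and $q^2\le1+7\varepsilon/9$, both coefficients are at most $1+\varepsilon$.

The function $v\circ T$ equals $1$ on $TA$ and $0$ on $TB$. Minimizing over $u$ gives $\operatorname{cap}_k(TA,TB)\le(1+\varepsilon)\operatorname{cap}_k(A,B)$. The reverse inequality follows because $T$ is an involution.

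*Part 2.* Let $f=i$ on $Q_i$ and $f=x-(\sigma x-x)/\tau$ on $P_x$. By (3.1), $\sum_xw_x\ell_x^2=\tau^2N$. Hence $E_k(f)=2N$ and $E_k(f\circ T)=N+(1+\tau)^2N$.

*Part 3.* By Cauchy–Schwarz, $(\bar u_i-\bar u_0)^2\le NE_k(u)$. Together with the formula for $E_k(u)$, this gives $\int(u-\bar u_0)^2d\mu\lesssim N^2E_k(u)$. Since $d_k\le4$, we obtain $\lambda(k)\gtrsim N^{-2}$. ∎

### A.3 Proof of Proposition 3.4

Clearly $R_{G+G}(\{0\},\{N\})=N/2$. In $G+H$, the leaves $p_x$ and $p_{\sigma x}$ together form a link of conductance $w_x$ between $x$ and $\sigma x$.

We build a unit flow from $0$ to $N$ by sending current $2/m$ to the right through each link. By (3.1), the links use energy $2N/\tau^2$. The spine edge $\{i,i+1\}$ carries current $1-2n_i/m$, where $n_i$ is the number of pairs that span it.

A pair of scale $j$ spans this edge exactly when binary digits $j$ and $j+1$ of $i$ differ. So for uniform $i\in\{0,\dots,N-1\}$, the number $n_i$ is binomial with parameters $m$ and $\frac12$. The spine therefore uses energy at most $N/m\le N/\tau^2$. Thomson's principle gives $R_{G+H}(\{0\},\{N\})\le3N/\tau^2$. ∎

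## B Proof of Proposition 4.1

We first treat functions that are harmonic outside a set of small size, in a sense defined below. We then write every function as an average of such functions.

### B.1 Properties of Schur complements

For non-empty $S\subset V$, let $G_S$ be the graph on $S$ whose Laplacian is the Schur complement of $L_G$ onto $S$. If $g$ is harmonic off $S$, then $E_G(g,h)=E_{G_S}(g|_S,h|_S)$ for every $h$. In particular, the cut of $Y\subset S$ in $G_S$ has weight $\operatorname{cap}_G(Y,S\setminus Y)$.

Let $S\subset U$, and let $c_{xy}$ and $d_y$ be the weights and degrees of $G_U$. We have $G_S=(G_U)_S$. Expanding the inverse in this Schur complement as a Neumann series gives, for distinct $x,x'\in S$,
$$W^{G_S}_{xx'}\ge c_{xx'}+\sum_{y\in U\setminus S}\frac{c_{xy}c_{yx'}}{d_y}. \tag{B.1}$$

Define the *size* of $S$ as the total weight of $G_S$, that is,
$$\omega_G(S)=\tfrac12\sum_{x\in S}\operatorname{cap}_G(\{x\},S\setminus\{x\}).$$
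For close graphs, $\omega_G$ and $\omega_H$ agree within a factor of two. For $x\notin S$, (B.1) gives
$$\omega_G(S\cup\{x\})\le\omega_G(S)+\operatorname{cap}_G(\{x\},S). \tag{B.2}$$

**Lemma B.1.** *Let $G$ and $H$ be $\varepsilon$-close. Let $g$ be $G$-harmonic off $S$ and let $h$ be $H$-harmonic off $S'$, with $|g|,|h|\le1$. Then*
$$|\Delta(g,h)|\lesssim\varepsilon\big(\omega_G(S)+\omega_H(S')\big).$$

*Proof.* Put $U=S\cup S'$ and $\Delta_U=E_{G_U}-E_{H_U}$. Then $\Delta(g,h)=\Delta_U(g|_U,h|_U)$, and all cuts of $G_U$ and $H_U$ agree within a factor $1+\varepsilon$.

Let $Y,Y'\subset U$. For disjoint $P$ and $Q$ we have $2E(\mathbf 1_P,\mathbf 1_Q)=\operatorname{cut}(P\cup Q)-\operatorname{cut}(P)-\operatorname{cut}(Q)$. Hence $E(\mathbf 1_Y,\mathbf 1_{Y'})$ is a fixed linear combination of cuts of sets in the Boolean algebra generated by $Y$ and $Y'$. Each such cut is at most $\operatorname{cut}(Y)+\operatorname{cut}(Y')$. Therefore
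$$|\Delta_U(\mathbf 1_Y,\mathbf 1_{Y'})|\lesssim\varepsilon\big(\operatorname{cut}_{G_U}(Y)+\operatorname{cut}_{H_U}(Y')\big).$$
Integrating over the level sets $Y=\{g>s\}$ and $Y'=\{h>t\}$ for $s,t\in[-1,1]$, we get
$$|\Delta(g,h)|\lesssim\varepsilon\big(\mathrm{TV}_{G_U}(g)+\mathrm{TV}_{H_U}(h)\big).$$

By symmetry, it remains to show that $\mathrm{TV}_{G_U}(g)\lesssim\omega_G(S)+\omega_G(S')$. By (B.1), the edges of $G_U$ inside $S$ have total weight at most $\omega_G(S)$. Those inside $U\setminus S\subset S'$ have total weight at most $\omega_G(S')$.

Now consider $x\in S$ and $y\in U\setminus S$. The function $g|_U$ is $G_U$-harmonic at $y$, so $|g(x)-g(y)|\le2(d_y-c_{xy})/d_y$. Thus
$$\sum_{x\in S}c_{xy}|g(x)-g(y)|\le2\sum_{z\in U\setminus S}c_{yz}+2\sum_{\substack{x,x'\in S\\x\ne x'}}\frac{c_{xy}c_{yx'}}{d_y}.$$
By (B.1) again, the sum over $y$ is at most $4\omega_G(S')+4\omega_G(S)$. ∎

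### B.2 Reducing the size without bias

**Lemma B.2.** *Let $|g|\le1$. There are a random non-empty set $S$ and a random function $\tilde g$, which is $G$-harmonic off $S$, such that*
$$\mathbb E\tilde g=g,\qquad|\tilde g|\le13,\qquad\mathbb E\,\omega_G(S)\le5\|L_Gg\|_1.$$

*Proof.* We omit the subscript $G$ and put $\nu=|Lg|$. For non-empty $Z$, let $\Gamma_Z$ be the inverse of the block of $L$ on $V\setminus Z$, extended by zero. Its entries are non-negative. For $x\notin Z$,
$$\Gamma_Z(x,x)=\frac1{\operatorname{cap}(\{x\},Z)},\qquad\Gamma_{Z\cup\{x\}}=\Gamma_Z-\frac{\Gamma_Z(\cdot,x)\Gamma_Z(x,\cdot)}{\Gamma_Z(x,x)}.$$

*Step 1: a ground set.* Start with a singleton $Z$, which has size zero. While $p=\max\Gamma_Z\nu$ exceeds $1$, add to $Z$ a vertex $x$ that attains the maximum. Such a step does not increase $p$, and it lowers $\langle\nu,\Gamma_Z\nu\rangle$ by $p^2\operatorname{cap}(\{x\},Z)$.

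At the first step with $p\in(2^j,2^{j+1}]$, we have $\langle\nu,\Gamma_Z\nu\rangle\le2^{j+1}\|\nu\|_1$. So the capacities in all steps with $p$ in this range sum to at most $2^{1-j}\|\nu\|_1$. Summing over $j\ge0$ and using (B.2), the final set satisfies
$$\omega(Z)\le4\|\nu\|_1,\qquad\Gamma_Z\nu\le1.$$

*Step 2: sampling.* For $x\notin Z$, let $u_x=\Gamma_Z(\cdot,x)/\Gamma_Z(x,x)$, which is the voltage of $(\{x\},Z)$. Let $a_x=Lg(x)\,\Gamma_Z(x,x)$, and let $g_0$ be the harmonic extension of $g|_Z$. Then
$$g=g_0+\sum_xa_xu_x,\qquad\sum_x|a_x|u_x=\Gamma_Z\nu\le1.$$
In particular $|a_x|\le1$. Mark each $x\notin Z$ independently with probability $|a_x|/4$. Let $K$ be the set of marked $x$ for which
$$\sum_{y\ne x,\ y\text{ marked}}u_y(x)\le\tfrac12. \tag{B.3}$$
This sum has mean at most $\frac14$ and is independent of the mark at $x$. By Markov's inequality, $\pi_x=\Pr(x\in K)$ lies between $|a_x|/8$ and $|a_x|/4$. Define
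$$S=Z\cup K,\qquad\tilde g=g_0+\sum_{x\in K}\frac{a_x}{\pi_x}u_x.$$
Then $\mathbb E\tilde g=g$, and $\tilde g$ is harmonic off $S$. By (B.3), $\sum_{x\in K}u_x\le\frac32$ on $S$. The maximum principle extends this bound to $V$, so $|\tilde g|\le1+8\cdot\frac32=13$.

*Step 3: the size of $S$.* Let $x\in K$ and $Y\subset K\setminus\{x\}$. The function $\Gamma_Z(\cdot,x)-\Gamma_{Z\cup Y}(\cdot,x)$ is harmonic off $Z\cup Y$, vanishes on $Z$, and is at most $\Gamma_Z(x,x)$ on $Y$. It is therefore at most $\Gamma_Z(x,x)\sum_{y\in Y}u_y$ everywhere. Evaluating at $x$ and using (B.3) gives
$$\operatorname{cap}(\{x\},Z\cup Y)\le2/\Gamma_Z(x,x).$$
We add the points of $K$ one at a time and apply (B.2):
$$\mathbb E\,\omega(S)\le\omega(Z)+\sum_x\frac{2\pi_x}{\Gamma_Z(x,x)}\le4\|\nu\|_1+\tfrac12\|\nu\|_1.\qquad∎$$

*Proof of Proposition 4.1.* By homogeneity, assume $\|g\|_\infty=\|h\|_\infty=1$. Apply Lemma B.2 to $g$ in $G$ and, independently, to $h$ in $H$. Then $\Delta(g,h)=\mathbb E\,\Delta(\tilde g,\tilde h)$. Apply Lemma B.1 to $\tilde g/13$ and $\tilde h/13$, and take expectations. ∎

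## C Proof of Theorem 4.2

In this appendix $G$ and $H$ are $\varepsilon$-close. Integrating cuts over level sets gives $\mathrm{TV}_H\le2\,\mathrm{TV}_G$.

For a function $f$, a width $\rho>0$ and $i\in\mathbb Z$, let $A_i=\{f\ge(i+1)\rho\}$ and $B_i=\{f\le i\rho\}$. On each pair of vertices, the absolute increments of the truncations of $f$ to $[i\rho,(i+1)\rho]$ add up to $|\nabla f|$. Using the rescaled truncations as test functions gives
$$\sum_i\operatorname{cap}_H(A_i,B_i)\le2\sum_i\operatorname{cap}_G(A_i,B_i)\le\frac{2E_G(f)}{\rho^2}. \tag{C.1}$$

### C.1 Localization

We first replace the factor $\|g\|_\infty$ in Proposition 4.1 by a width $\rho$ of our choice.

**Lemma C.1.** *Let $0<\delta\le\rho$. Suppose that $\|g-f\|_\infty\le\delta$, $E_G(g)\le E_G(f)$ and $\|\varphi\|_\infty\le2\delta$. Then*
$$|\Delta(g,\varphi)|\lesssim\varepsilon\Big(\rho\|L_H\varphi\|_1+\delta\|L_Gg\|_1+\frac\delta\rho E_G(f)\Big)+\delta\sum_{e:\,|\nabla f(e)|\ge\rho}(W^G_e+W^H_e)|\nabla f(e)|.$$

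*Proof.* Let $v_i$ be the voltage of $(A_i,B_i)$ in $H$, and let $\chi_i=v_{i-1}-v_i$. Then $\sum_i\chi_i=1$ and $|\chi_i|\le1$. Moreover $\chi_i$ vanishes outside $\{|f-i\rho|<\rho\}$, so at most two of the $\chi_i$ are non-zero at any vertex. By (C.1),
$$\sum_i\big(\|L_H\chi_i\|_1+E_H(\chi_i)\big)\lesssim E_G(f)/\rho^2.$$

We use the product rule
$$L(\chi\varphi)(x)=\chi(x)L\varphi(x)+\varphi(x)L\chi(x)-\sum_yW_{xy}(\chi(x)-\chi(y))(\varphi(x)-\varphi(y)).$$
At most four of the $\nabla\chi_i$ are non-zero on any edge. By Cauchy–Schwarz, the last terms have total $\ell_1$ norm $\lesssim(E_G(f)E_H(\varphi))^{1/2}/\rho$. Since $E_H(\varphi)\le2\delta\|L_H\varphi\|_1$, the inequality of arithmetic and geometric means gives
$$\sum_i\|L_H(\chi_i\varphi)\|_1\lesssim\|L_H\varphi\|_1+\delta E_G(f)/\rho^2. \tag{C.2}$$

Fix a smooth function $\theta$, supported in $[-4,4]$, with $\theta(t)=t$ for $|t|\le3$. Let $\psi_i=\rho\,\theta(g/\rho-i)$, so that $\|\psi_i\|_\infty\lesssim\rho$. The sums $\sum_i|\theta'(t-i)|$ and $\sum_i|\theta''(t-i)|$ are bounded uniformly in $t$. Taylor's formula with integral remainder, applied on each edge, gives
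$$\sum_i\|L_G\psi_i\|_1\lesssim\|L_Gg\|_1+E_G(g)/\rho. \tag{C.3}$$

Now write
$$\Delta(g,\varphi)=\sum_i\Delta(\psi_i,\chi_i\varphi)+\sum_i\Delta(g-\psi_i,\chi_i\varphi).$$
Proposition 4.1, (C.2) and (C.3) bound the first sum by the first term of the lemma.

An edge contributes to term $i$ of the second sum only if $\chi_i\ne0$ at one of its ends. If $|\nabla f|<\rho$ on such an edge, then both ends satisfy $|g-i\rho|\le3\rho$. Then $g-\psi_i=i\rho$ at both ends, and the contribution is zero.

If $|\nabla f|\ge\rho$, the edge contributes to at most four terms. In each of them, $|\nabla(\chi_i\varphi)|\le4\delta$ and $|\nabla(g-\psi_i)|\lesssim|\nabla g|\le3|\nabla f|$. This gives the second term of the lemma. ∎

### C.2 Summing over scales

**Lemma C.2.** *For every $f$ and every integer $J\ge1$,*
$$|\Delta(f,f)|\lesssim\Phi(\varepsilon,J)E_G(f)+2^{-J}\operatorname{osc}(f)\,\mathrm{TV}_G(f).$$

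*Proof.* Assume that $f$ is not constant, and abbreviate $E_G=E_G(f)$ and $E_H=E_H(f)$. Let $\delta_j=2^{-j}\operatorname{osc}f$. Let $g_j$ and $h_j$ minimize the energies of $G$ and $H$, respectively, over $\{u:\|u-f\|_\infty\le\delta_j\}$. Note that $g_0$ and $h_0$ are constant.

By optimality, $f-g_j=\delta_j\operatorname{sign}(L_Gg_j)$ wherever $L_Gg_j\ne0$. Hence
$$E_G(g_{j+1})-E_G(g_j)\ge2\langle L_Gg_j,g_{j+1}-g_j\rangle\ge2(\delta_j-\delta_{j+1})\|L_Gg_j\|_1.$$
The same holds in $H$. Summing over $j$ gives
$$\sum_{j\ge0}\delta_j\|L_Gg_j\|_1\le E_G,\qquad\sum_{j\ge0}\delta_j\|L_Hh_j\|_1\le E_H. \tag{C.4}$$
We also have $\delta_j\|L_Gg_j\|_1=\langle L_Gg_j,f-g_j\rangle\le\langle L_Gf,f-g_j\rangle$. So $\|L_Gg_j\|_1\le\|L_Gf\|_1\le2\,\mathrm{TV}_G(f)$, and likewise in $H$. The identity
$$E_G(f,f)-E_G(g_J,h_J)=\langle L_Gf,f-g_J\rangle+\langle L_Gg_J,f-h_J\rangle$$
and its analogue in $H$, with $g_J$ and $h_J$ exchanged, now give
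$$|\Delta(f,f)-\Delta(g_J,h_J)|\lesssim\delta_J\mathrm{TV}_G(f). \tag{C.5}$$

Next, we telescope:
$$\Delta(g_J,h_J)=\sum_{j<J}\Delta(g_{j+1},h_{j+1}-h_j)+\sum_{j<J}\Delta(g_{j+1}-g_j,h_j).$$
Apply Lemma C.1 to term $j$ of the first sum, with $\delta=\delta_j$ and $\rho=\kappa\delta_j$, where $\kappa\ge1$. For every $t\ge0$ we have $\sum_j\delta_j\mathbf 1(\kappa\delta_j\le t)\le2t/\kappa$. With (C.4), the absolute value of the first sum is therefore
$$\lesssim\varepsilon\Big(\kappa E_H+E_G+\frac{JE_G}\kappa\Big)+\frac{E_G+E_H}\kappa.$$
We choose $\kappa=\varepsilon^{-1/2}+(JE_G/E_H)^{1/2}$. The second sum is treated in the same way, with $G$ and $H$ exchanged. Write $\xi=|\Delta(f,f)|$. Together with (C.5), we obtain
$$\xi\lesssim\sqrt\varepsilon\,(E_G+E_H)+\varepsilon\sqrt{JE_GE_H}+\delta_J\mathrm{TV}_G(f).$$
Since $E_H\le E_G+\xi$, this gives
$$\xi\lesssim(\sqrt\varepsilon+\varepsilon\sqrt J)E_G+\sqrt\varepsilon\,\xi+\sqrt{\varepsilon^2JE_G\,\xi}+\delta_J\mathrm{TV}_G(f).$$
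If $\varepsilon$ is below a small absolute constant $\varepsilon_0$, we absorb the terms containing $\xi$ into the left side, and the lemma follows.

Now let $\varepsilon\ge\varepsilon_0$. Every edge with $|\nabla f|\ge2\rho$ joins some $A_i$ to $B_i$. By (C.1), these edges have total $H$-weight at most $2E_G/\rho^2$. Taking $\rho=\delta_j/4$, the edges with $\delta_{j+1}<|\nabla f|\le\delta_j$ contribute at most $32E_G$ to $E_H$. Thus $E_H\le32JE_G+\delta_J\mathrm{TV}_H(f)$. This suffices because $\Phi(\varepsilon,J)\ge\varepsilon_0^2J$. ∎

### C.3 Finishing the proof

A function may have far more than $\log\Lambda$ relevant scales. We split it into pieces for which this does not happen.

Suppose that $f=c+\sum_{i\in\mathbb Z}f_i$, where each $f_i$ is a non-decreasing function of $f$. On a given pair of vertices, let $t_i=|\nabla f_i|$ and $t=|\nabla f|=\sum_it_i$. Suppose that on every pair,
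$$t_i>0\quad\Longrightarrow\quad\sum_{r\le i-2}t_r\le\frac\varepsilon4\,t. \tag{C.6}$$
Then
$$0\le t^2-\sum_i\big[(t_i+t_{i+1})^2-t_i^2\big]=2\sum_i\sum_{r\le i-2}t_it_r\le\frac\varepsilon2\,t^2.$$
Let $F$ run through the functions $f_i$ and $f_i+f_{i+1}$ for $i\in\mathbb Z$. We sum the last display against the weights of $G$ and of $H$, and subtract. This gives
$$|\Delta(f,f)|\le\sum_F|\Delta(F,F)|+\frac\varepsilon2\big(E_G(f)+|\Delta(f,f)|\big).$$
Also $\sum_FE_G(F)\le3E_G(f)$. Lemma C.2 therefore yields
$$|\Delta(f,f)|\lesssim\Phi(\varepsilon,J)E_G(f)+2^{-J}\Sigma,\qquad\Sigma=\sum_F\operatorname{osc}(F)\,\mathrm{TV}_G(F). \tag{C.7}$$
We give one decomposition for each of the two possible values of $\Lambda$.

*The case $\Lambda=n$.* Let $b=4n/\varepsilon$, and let $y_0<y_1<\cdots$ be the values of $f$. Then
$$f=y_0+\sum_{s\ge1}(y_s-y_{s-1})\mathbf 1(f\ge y_s).$$
Let $f_i$ collect the terms with $y_s-y_{s-1}\in[b^i,b^{i+1})$. If $t_i>0$, then $t\ge b^i$, while $\sum_{r\le i-2}t_r\le nb^{i-1}$. So (C.6) holds.

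For $F=f_i$ or $F=f_i+f_{i+1}$, we have $\operatorname{osc}F\le nb^{i+2}$. Every non-zero increment of $F$ has absolute value at least $b^i$, so $\mathrm{TV}_G(F)\le b^{-i}E_G(F)$. Hence $\Sigma\le3nb^2E_G(f)$.

*The case $\Lambda=4/\lambda(G)$.* Let $b=16/\varepsilon$. Subtract a constant from $f$ so that $\sum_xd_xf(x)^2\le E_G(f)/\lambda(G)$, where $d_x$ is the degree in $G$. Let
$$f_i(x)=\int_0^{f(x)}\mathbf 1(b^i\le|s|<b^{i+1})\,ds.$$
We always have $\sum_{r\le i-2}t_r\le2b^{i-1}$. If this sum and $t_i$ are both positive, then $t\ge b^i-b^{i-1}\ge b^i/2$. So (C.6) holds.

For $F=f_i$ or $F=f_i+f_{i+1}$, we have $|F|\le b^{i+2}\mathbf 1(|f|>b^i)$. Since $\mathrm{TV}_G(F)\le\sum_xd_x|F(x)|$,
$$\Sigma\lesssim\sum_xd_x\sum_ib^{2i+4}\mathbf 1(|f(x)|>b^i)\lesssim b^4E_G(f)/\lambda(G).$$

In both cases, some $J\lesssim\log(\Lambda/\varepsilon)$ makes $2^{-J}\Sigma\le\varepsilon E_G(f)$. Since $\varepsilon\sqrt{\log(1/\varepsilon)}+\varepsilon^2\log(1/\varepsilon)\lesssim\sqrt\varepsilon$, we have $\Phi(\varepsilon,J)\lesssim\Phi(\varepsilon,\log\Lambda)$. Theorem 4.2 now follows from (C.7). ∎

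## D Proof of Corollary 4.3

The capacity $\operatorname{cap}_k(A,M\setminus A)$ differs from $\int_Ad_k\,d\mu$ by at most $\mu(A)^2$. Since $\mu$ is atomless, we can apply closeness to arbitrarily small subsets of any region. It follows that $d_k$ and $d_{k'}$ agree within a factor $1+\varepsilon$ almost everywhere.

Take a refining sequence of finite partitions that generates the Borel sets, such that the oscillations of $d_k$ and $d_{k'}$ on the cells tend to zero. Discard null cells. We use a bar for averages over cells, or over products of cells.

Then $\bar k\to k$ in $L^2(\mu\times\mu)$ by martingale convergence, and $d_{\bar k}\to d_k$ in $L^\infty(\mu)$. We have
$$E_k(u)=\int d_ku^2\,d\mu-\iint k(x,y)u(x)u(y)\,d\mu(x)\,d\mu(y),$$
and by assumption $E_k$ dominates a positive multiple of the variance. Hence $E_{\bar k}(u)=(1+o(1))E_k(u)$ uniformly in $u$. The same holds for $k'$.

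Let $G$ be the graph on the cells with weights $\iint_{P\times Q}k$, and define $H$ from $k'$ in the same way. Then $E_G(\bar u)=E_k(\bar u)$, and the degree of a cell $P$ is at most $\int_Pd_k\,d\mu$. So $G$ is connected and $\lambda(G)\ge\lambda(k)$. Likewise $H$ is connected. Moreover,
$$E_{\bar k}(u)=E_G(\bar u)+\int d_{\bar k}\,(u-\bar u)^2\,d\mu, \tag{D.1}$$
and the same identity holds for $k'$ and $H$.

By (D.1), resistances in $G$ and $H$ equal those of $\bar k$ and $\bar k'$ between unions of cells. Thus $G$ and $H$ are $(\varepsilon+o(1))$-close. Theorem 4.2 compares the first terms of (D.1) for the two kernels, and the bound on the degrees compares the second terms. Passing to the limit completes the proof. ∎
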